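# The exact accuracy of $L$ convolutional layers for the effective conductance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khoo, Lu and Ying represented the effective conductance of a medium on an $n^d$ grid by a network with $O(n^2/\epsilon)$ layers, and trained a network with one convolutional layer. We determine what each layer is worth in the worst case. Let $d\ge2$ and let the contrast be at most $\kappa$. For ReLU networks with $L$ layers and weakly localized weights of subpolynomial size, the best relative error tends to exactly $1/T_{2^{L+1}}\big(\frac{\kappa+1}{\kappa-1}\big)$ as $n\to\infty$, where $T_N$ is the Chebyshev polynomial. The lower bound allows any width and needs no weight sharing. The upper bound uses convolutions with polylogarithmically many channels. We also show that convolutional networks of bounded size need asymptotically at least twice as many layers.

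## 1 Introduction

A surrogate model for a PDE maps the coefficient field to a quantity of interest. When the surrogate is used for design, an optimizer may feed it fields unlike any in the training set. It is therefore useful to know how accurate an architecture can be over all admissible fields.

The work of Khoo, Lu and Ying [1] on the effective conductance leaves a wide gap here. Their theorem holds for all fields and uses $O(n^2/\epsilon)$ layers, and they suggest that preconditioning could reduce this to $O(1)$. Their experiments, on independent random coefficients of contrast 10, reach errors near $10^{-3}$ with one convolutional layer followed by sum-pooling. We ask for the best worst-case accuracy of this architecture when it is given $L$ layers.

Known uniform constructions mostly unroll a solver, such as Richardson iteration [2], multigrid [3], or an FFT-based scheme [4]. Their error decays geometrically with depth. Dense networks can invert the stiffness matrix by repeated squaring, but must store and multiply matrices; the question of minimal depth is raised in that setting in [5]. On compact sets of coefficients, universal approximation holds [6], and a single spatial average provides all the nonlocality needed [7]. The set of all bounded coefficients is not compact.

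This note makes two contributions.

- We find the exact limiting minimax error at every depth. It equals the Chebyshev bound for $2^L-1$ preconditioned conjugate gradient steps. At contrast 10, one layer gives 14.5%, and the accuracy $10^{-3}$ takes exactly three layers.
- We show that this law cannot be attained at large depth if the channels and weights stay bounded as the grid is refined. The error is then at least $\exp(-C2^{L/2})$, whatever the filters.

Section 2 defines the problem and the networks. Section 3 gives the exact law, Section 4 treats bounded size and lists numerical values, and Section 5 concludes. The proofs are in the supplementary material.

## 2 The parametric problem and the networks

### 2.1 Effective conductance on a grid

Let $\Lambda=(\mathbb Z/n)^d$ with $d\ge2$, and let $|x|$ be the periodic distance to the origin. Inner products and norms of fields are averaged over $\Lambda$. Fix a unit vector $\xi$ and $0<\lambda_0<\lambda_1$, and let $\mathcal A=[\lambda_0,\lambda_1]^\Lambda$. The discrete effective conductance of [1] is
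$$A_{\rm eff}(a)=\min_u\langle \xi+\nabla u,\bar a(\xi+\nabla u)\rangle .$$
Here $\nabla$ is the forward difference gradient, and $\bar a(x)$ is the diagonal matrix with entries $(a(x)+a(x+e_k))/2$. Put
$$\kappa=\frac{\lambda_1}{\lambda_0},\quad \beta=\frac{\kappa-1}{\kappa+1},\quad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\quad \epsilon_N=\frac1{T_N(1/\beta)}=\frac{2\rho^N}{1+\rho^{2N}}.$$

Let $P$ be the orthogonal projection onto the fields $t\xi+\nabla u$, $t\in\mathbb R$, and let $B=P\bar aP$ act on its range. Minimizing $\langle e,Be\rangle$ subject to $\langle\xi,e\rangle=1$ gives
$$1/A_{\rm eff}(a)=\langle\xi,B^{-1}\xi\rangle. \tag{1}$$

We use the following classical consequence (see [8]). Define a polynomial $q_N$ of degree $N-1$ by
$$1-tq_N(t)=\epsilon_N\,T_N\Big(\frac{\lambda_0+\lambda_1-2t}{\lambda_1-\lambda_0}\Big).$$
The spectrum of $B$ lies in $[\lambda_0,\lambda_1]$, where $|1-tq_N(t)|\le\epsilon_N$. Hence
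$$\Big|\frac{1-\epsilon_N^2}{\langle\xi,q_N(B)\xi\rangle}-A_{\rm eff}(a)\Big|\le\epsilon_NA_{\rm eff}(a). \tag{2}$$
So the moments $\mu_m=\langle\xi,B^m\xi\rangle$ with $m<N$ determine $A_{\rm eff}$ to relative error $\epsilon_N$. A Krylov method obtains $2L+1$ moments from $L$ applications of $P$, which gives the bound $\epsilon_{2L+2}$.

### 2.2 Networks with localized weights

A network with $L$ layers is defined by $z^0=a$ and
$$z^l(x)=\operatorname{ReLU}\Big(\sum_yW_l(x,y)z^{l-1}(y)+b_l(x)\Big),\qquad h(a)=\psi\Big(n^{-d}\sum_xz^L(x)\Big).$$
The entries of the vector $z^l(x)$ are the channels. The network is *convolutional* if $W_l(x,y)$ depends only on $x-y$ and $b_l$ is constant. The two-dimensional experiments in [1] use $L=1$ and an affine readout $\psi$. The one-dimensional experiment there uses a nonlinear readout.

Fix any $0<s\le1$. For $M\ge1$ we impose two conditions.

- **(N1)** Each $W_l$ has operator norm at most $M$ on $\ell^2$, and $\psi$ is $M$-Lipschitz.
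- **(N2)** $\sum_y(1+|x-y|)^s\|W_l(x,y)\|^2\le M^2$ for all $x$ and $l$.

Condition (N2) is mild. It admits local stencils, averages over centered cubes of any size, and the nonlocal operator $P$. For small $s$ it also admits Fourier layers with arbitrary bounded symbols on $n^{1-\gamma}$ modes per direction, where $\gamma>0$. It excludes isolated large weights at long range, as in widely dilated stencils.

Write
$$\operatorname{err}(h)=\sup_{a\in\mathcal A}\frac{|h(a)-A_{\rm eff}(a)|}{A_{\rm eff}(a)}.$$
Let $\mathcal E_L(n,M)$ be the infimum of $\operatorname{err}(h)$ over $L$-layer networks of any width that satisfy (N1) and (N2).

## 3 Exact error of a network with $L$ layers

**Theorem 1.** *Let $L\ge1$. There are $C,c>0$, depending only on $d,L,s,\lambda_0,\lambda_1$, such that for all $n\ge3$ and $M\ge1$,*
$$\epsilon_{2^{L+1}}-CM^{L+1}n^{-c}\ \le\ \mathcal E_L(n,M)\ \le\ \epsilon_{2^{L+1}}+C(\log n)^CM^{-c}.$$
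*The upper bound is achieved by a convolutional network with at most $M$ channels.*

In particular, if $M=n^{o(1)}$ and $M$ is at least a suitable power of $\log n$, then
$$\lim_{n\to\infty}\mathcal E_L(n,M)=1\Big/T_{2^{L+1}}\Big(\frac{\kappa+1}{\kappa-1}\Big).$$
For small $\epsilon$, the least depth with limiting error below $\epsilon$ is therefore exactly
$$\Big\lfloor\log_2\frac{\operatorname{arcosh}(1/\epsilon)}{\log(1/\rho)}\Big\rfloor. \tag{3}$$

We now describe the ideas. The moment $\mu_m$ is a sum over chains of $m$ points, joined by edges of various lengths. Cutting the longest edges leaves subchains that interact only through their local averages, as in the fast multipole method [10]. We evaluate the result at the location of the largest subchain, so only the other subchains need a further convolution. Each of them has at most $m/2$ points, and $\lfloor\log_2m\rfloor$ layers suffice. This is the recursion behind the Strahler number of a tree, or Ershov's register count [11].

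For the lower bound, we stack two materials in equal proportions, either in parallel or in series. This gives two new materials, whose conductances are the arithmetic and harmonic means of the old ones [9]. Repeating the operation is Heron's iteration for $\sqrt{\lambda_0\lambda_1}$, and each step squares $\rho$. After the stripes are randomized, each network layer can uncover only one level of this hierarchy. Removing one layer per level is in the spirit of random restrictions in circuit complexity [12]. The gap left after $L+1$ levels matches (2) exactly.

## 4 Networks of bounded size and numerical values

### 4.1 Bounded size

The conductance experiments in [1] keep the number of channels fixed as $n$ grows, and so does a neural operator. In this regime we can drop (N2) and prove a larger lower bound.

**Theorem 2.** *Fix $L$ and $M$. Let $h_n$ be convolutional networks with $L$ layers and at most $M$ channels, satisfying (N1), $|b_l|\le M$ and $|\psi(0)|\le M$. Then*
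$$\liminf_{n\to\infty}\operatorname{err}(h_n)\ \ge\ \max\Big\{\epsilon_{2^{L+1}},\ (\beta/14)^{2^{\lceil L/2\rceil+2}-2}\Big\}.$$

At fixed contrast, accuracy $\epsilon$ thus requires at least $2\log_2\log(1/\epsilon)-O(1)$ layers, twice the number in (3) up to an additive constant. At small contrast the loss already appears for $L=2$, where the error is at least of order $\beta^6$ while $\epsilon_8$ has order $\beta^8$.

The proof uses Ramsey's theory to find length scales that the filters treat alike. On these scales we build two media that differ only in which of two laminations is the finer one. Discovering this order costs the network two layers, while the gap in conductance is squared only once.

### 4.2 Numerical values

Table 1 evaluates the formulas for the range $[0.3,3]$ used in [1].

*Table 1: Relative error over all media of contrast 10, as $n\to\infty$.*

| $L$ | Krylov bound $\epsilon_{2L+2}$ | Optimal error $\epsilon_{2^{L+1}}$ |
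|---|---|---|
| 1 | $1.45\times10^{-1}$ | $1.45\times10^{-1}$ |
| 2 | $3.93\times10^{-2}$ | $1.06\times10^{-2}$ |
| 3 | $1.06\times10^{-2}$ | $5.63\times10^{-5}$ |
| 4 | $2.86\times10^{-3}$ | $1.58\times10^{-9}$ |

At contrast 1000, the accuracy $10^{-3}$ takes 6 layers, against 60 for the Krylov bound. These limits do not conflict with the errors in [1], which are averages over random media on small grids.

## 5 Conclusion

For localized networks, each additional layer doubles the degree in the Chebyshev error bound for the effective conductance, and no choice of weights does better. Bounded size costs at least a factor of two in depth. The results concern representation on very fine grids: the exponents in Theorem 1 are poor, and training is not addressed. We do not know whether the factor of two is sharp. We make no claim for networks that both grow with $n$ and violate (N2).

## Supplementary material: Proofs of Theorems 1 and 2

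Constants depend only on $d,L,s,\lambda_0,\lambda_1$. We write $N=2^{L+1}$ and fix a unit vector $\nu\perp\xi$.

### A. Upper bound in Theorem 1

At a frequency $\omega\ne0$ in $[-\pi,\pi]^d$, the symbol of $P$ is $vv^*/|v|^2$ with $v_k=e^{i\omega_k}-1$. At $\omega=0$ it is $\xi\xi^\top$. The derivatives of order $j$ are $O(|\omega|^{-j})$.

Cut the symbol into smooth dyadic pieces with $|\omega|\asymp1/\ell$, where $1\lesssim\ell\lesssim n$. By Poisson summation, each piece has a kernel of size $O(\ell^{-d}(1+|x|/\ell)^{-d-2})$, and taking a difference gains a factor $1/\ell$. Summing gives
$$|P(x)|\le C(1+|x|)^{-d},\qquad|\nabla P(x)|\le C(1+|x|)^{-d-1}.$$

Say that a scalar kernel has *scale* $\ell\in[1,n]$ if it is supported in $|x|\le C\ell$, is bounded by $C\ell^{-d}$, and has Lipschitz constant at most $C\ell^{-d-1}$. A dyadic partition of unity in $|x|$ writes each entry of $P$ as a sum of $O(\log n)$ such kernels. The unit shifts in $\bar a$ can be absorbed into the kernels. Thus $\mu_m$ is a combination, with bounded coefficients, of $O(\log^{m-1}n)$ *chain sums*
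$$n^{-d}\sum_{x_1,\dots,x_m}\ \prod_{i=1}^ma(x_i)\prod_{i=1}^{m-1}k_i(x_i-x_{i+1}), \tag{4}$$
where $k_i$ has scale $\ell_i$.

The *density rooted at $i$*, written $g_i(x)$, is the sum in (4) with $x_i=x$ held fixed and without the factor $n^{-d}$. It is bounded by $C$, and its mean is (4) for every choice of $i$.

Fix $0<\delta<1/2$. A *box average* of a field $F$ is the field $|Q|^{-1}\sum_{y\in Q}F(x+y)$, where $Q$ is a box with
$$\max_{y\in Q}(1+|y|)\le\delta^{-C}|Q|^{1/d}. \tag{5}$$
The only *feature of depth* $0$ is $a$. A feature of depth $l\ge1$ is a polynomial, of bounded degree and with bounded coefficients, in at most $\delta^{-C}$ box averages of uniformly bounded features of smaller depth. The box $Q=\{0\}$ is allowed. Hence for $l\ge1$, a product of two features of depth at most $l$ has depth at most $l$.

**Lemma 1.** *For every chain with $m<N$ points there are a root $i$ and a feature $F$ of depth at most $\lfloor\log_2m\rfloor$ such that $\|F-g_i\|_\infty\le C\delta$ for all $a\in\mathcal A$.*

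*Proof.* We use induction on $m$. For $m=1$ take $F=a$.

For $m\ge2$ let $\ell_*=\max_i\ell_i$. Descend through the sorted scales until the first drop by a factor of at least $1/\delta$, or until the list ends. This gives a scale $\ell\ge\delta^m\ell_*$ such that no $\ell_i$ lies in $(\delta\ell,\ell)$. Call an edge *long* if its scale is at least $\ell$.

Deleting the long edges $k^{(1)},\dots,k^{(r)}$ leaves subchains $C_0,\dots,C_r$, with $r\ge1$. Let $C_b$ be a largest one. Every other subchain has at most $m/2$ points. By induction each $C_j$ has a root, a density $g^{(j)}$ and an approximating feature $F_j$. Root the whole chain at the root of $C_b$, and call its density $g$.

In a nonzero term of (4), all points of $C_j$ lie within $C\delta\ell$ of the position $y_j$ of its root. Move the ends of each long edge to these roots. If the edge has scale $\ell'\ge\ell$, its kernel changes by at most $C\delta\,\ell'^{-d}\mathbf 1_{|x|\le C\ell'}$, which has $\ell^1$ norm $O(\delta)$. All the kernels have bounded $\ell^1$ norm, so
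$$g(x)=g^{(b)}(x)\sum_{\substack{y_0,\dots,y_r\\ y_b=x}}\ \prod_{j=1}^rk^{(j)}(y_{j-1}-y_j)\prod_{j\ne b}g^{(j)}(y_j)+O(\delta). \tag{6}$$

Partition $\Lambda$ into boxes with sides comparable to $\delta\ell$, using single sites if $\delta\ell\le1$. In the kernels in (6), replace each $y_j-x$, $j\neq b$, by a fixed point of its box. By the same estimate this costs $O(\delta)$. Replacing each $g^{(j)}$ by $F_j$ also costs $O(\delta)$.

Only boxes within $C\ell_*$ of the origin contribute. There are at most $\delta^{-C}$ of them, and they satisfy (5). The sum in (6) has thus become a polynomial, with bounded coefficients, in box averages of the $F_j$ with $j\ne b$. Its depth is at most $1+\lfloor\log_2(m/2)\rfloor=\lfloor\log_2m\rfloor$. Multiplication by $F_b$ preserves this bound. ∎

It remains to realize the features by ReLU layers. By polarization, a monomial is a linear combination of powers of sums of its variables. On a bounded interval, a power is approximated within $\eta$ by $O(1/\eta)$ ReLU units with bounded coefficients. Take $\eta$ to be a sufficiently high power of $\delta$. Induction on depth then shows that each feature of depth at most $L$ is within $\delta$ of an affine function of $z^L(x)$, for a convolutional network with $\delta^{-C}$ channels.

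A box average has operator norm at most 1. By (5) and $s\le1$, its sum in (N2) is at most $\delta^{-C}$. Running all chains with $m<N$ in parallel therefore gives channel counts and norms at most $(\log n)^C\delta^{-C}$. An affine function of the pooled channels then equals $\langle\xi,q_N(B)\xi\rangle+O(\delta\log^Cn)$.

Let $\psi$ clamp this number to $[(1-\epsilon_N)/\lambda_1,(1+\epsilon_N)/\lambda_0]$ and then apply $t\mapsto(1-\epsilon_N^2)/t$. By (2), the error is at most $\epsilon_N+C\delta\log^Cn$. Choosing $\delta$ so that $(\log n)^C\delta^{-C}=M$ proves the upper bound. If this would require $\delta\ge1/2$, the zero network satisfies the bound after enlarging $C$. ∎

### B. Lower bound in Theorem 1

Put
$$A_i^\pm=\sqrt{\lambda_0\lambda_1}\ \frac{1\pm\rho^{2^i}}{1\mp\rho^{2^i}}.$$
Then $A_0^+=\lambda_1$ and $A_0^-=\lambda_0$. The numbers $A_i^+$ and $A_i^-$ are the arithmetic and harmonic means of $A_{i-1}^+$ and $A_{i-1}^-$. Any single number approximates one of $A_{L+1}^\pm$ with relative error at least
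$$\frac{A_{L+1}^+-A_{L+1}^-}{A_{L+1}^++A_{L+1}^-}=\epsilon_N. \tag{7}$$

We also need two telescoping identities. Given positive numbers $A_0,\dots,A_m$ and a set $S\subset\{1,\dots,m\}$, let $E_i=\prod_{j\in S,\,j>i}A_j/A_{j-1}$. Then
$$E_0-1=\sum_{i\in S}E_i\Big(\frac{A_i}{A_{i-1}}-1\Big),\qquad A_0E_0-A_m=\sum_{i\notin S}E_i(A_{i-1}-A_i). \tag{8}$$

**The media.** We may assume that $n$ is large. Let $K=(4d+2)/s$ and $r=n^{K^{-2L-1}}$. Set
$$r_1=r,\qquad D_i=r_i^K,\qquad r_{i+1}=D_i^K,\qquad D_0=1,$$
so that $D_{L+1}=n$. For each level $i=1,\dots,L+1$, divide $[0,n)^d$ into equal cubes with side between $r_i^2$ and $2r_i^2$. Give all cubes independent uniform signs, and let $\omega_i(x)$ be the sign of the level-$i$ cube containing $x$.

Write $\operatorname{sq}(t)=(-1)^{\lfloor t\rfloor}$, $v_+=\nu$ and $v_-=\xi$. Starting from a constant sign $\sigma_{L+1}$, define
$$\sigma_{i-1}(x)=\omega_i(x)\operatorname{sq}\big(x\cdot v_{\sigma_i(x)}/r_i\big),\qquad a(x)=A_0^{\sigma_0(x)}.$$

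Let $\Sigma_i$ be the union of the cube faces and of the stripe interfaces, in both directions, of all levels at least $i$. The signs $\sigma_{i-1},\sigma_i,\dots$ are locally constant off $\Sigma_i$. For $t\ge1$, the fraction of sites within distance $t$ of $\Sigma_i$ is $O(t/r_i)$.

**Lemma 2.** *For every choice of the cube signs, $A_{\rm eff}(a)=A_{L+1}^{\sigma_{L+1}}+O(r^{-1/2})$.*

*Proof.* Apply (8) at each $x$, with $A_i=A_i^{\sigma_i(x)}$ and $S=\{i\ge1:\sigma_i(x)=-\}$. By the definition of the two means, the $i$th term of either sum has the form $f=\chi\operatorname{sq}(x\cdot v/r_i)$. Here $v=\xi$ in the first sum and $v=\nu$ in the second. The factor $\chi$ is bounded. It is locally constant off the set $\Sigma'$ formed by $\Sigma_{i+1}$ and the level-$i$ cube faces. The function
$$u=\chi\,\min\{\operatorname{dist}(x\cdot v,2r_i\mathbb Z),\ \operatorname{dist}(x,\Sigma')\}$$
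is periodic and has a bounded Lipschitz constant. Its forward gradient $\nabla u$ and backward gradient $\nabla^-u$ both equal $fv$ outside a fraction $O(1/r)$ of the sites.

If $v=\xi$, then $f\xi$ is within $O(r^{-1/2})$ of $\nabla u$ in norm. If $v=\nu$, then $f\xi$ is within $O(r^{-1/2})$ of $(\xi\nu^\top-\nu\xi^\top)\nabla^-u$. This last field has mean zero and, by antisymmetry, is orthogonal to all forward gradients. So $P$ annihilates it. Finally, $\bar a=aI$ outside a fraction $O(1/r)$ of the sites.

It follows that some field $e=\xi+\nabla U$ satisfies $e=E_0\xi+O(r^{-1/2})$ and $Be=A_{L+1}\xi+O(r^{-1/2})$ in norm. By (1),
$$1=\langle\xi,e\rangle=A_{L+1}/A_{\rm eff}(a)+O(r^{-1/2}).\qquad∎$$

**Lemma 3.** *Given a network satisfying (N1) and (N2), there is a deterministic vector $\bar m$ such that, for both values of $\sigma_{L+1}$,*
$$\mathbb E\Big|n^{-d}\sum_xz^L(x)-\bar m\Big|^2\le CM^{2L}r^{-2}.$$

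*Proof.* For $l=0,\dots,L$ we construct random vectors $G_l^\pm(x)$, which do not depend on $\sigma_{L+1}$, with three properties.

1. They depend only on the signs of cubes of levels at most $l$ within distance $2D_l$ of $x$.
2. For fixed $x$, all possible values of $G_l^+(x)$ and $G_l^-(x)$ lie in one set of diameter at most $CM^lD_l^d$.
3. $\mathbb E\|z^l-G_l^{\sigma_l}\|^2\le CM^{2l}r^{-2}$.

Start with $G_0^\pm=A_0^\pm$. Given $G_l^\pm$, define
$$H^\pm(y)=G_l^{\tau}(y),\qquad\text{where }\tau=\omega_{l+1}(y)\operatorname{sq}(y\cdot v_\pm/r_{l+1}).$$
Then $G_l^{\sigma_l}=H^{\sigma_{l+1}}$. The sign $\tau$ is uniform and independent of $G_l^\pm$. Hence $H^+(y)$ and $H^-(y)$ have the *same* expectation $m(y)$.

The variables $H^\pm$ at two sites more than $Cr_{l+1}^2$ apart are independent. The whole family is independent of the field $\sigma_{l+1}$, which involves only levels above $l+1$. Condition on that field, expand the square, and use property 2 with $D_l\le r_{l+1}$. For any matrices $V(y)$ this gives
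$$\mathbb E\Big|\sum_yV(y)\big(H^{\sigma_{l+1}(y)}(y)-m(y)\big)\Big|^2\le CM^{2l}r_{l+1}^{4d}\sum_y\|V(y)\|^2. \tag{9}$$

For $l<L$, write $W=W_{l+1}$ and $D=D_{l+1}$, and set
$$G_{l+1}^\pm(x)=\operatorname{ReLU}\Big(b_{l+1}(x)+(Wm)(x)+\sum_{|y-x|\le D}W(x,y)\big(H^\pm(y)-m(y)\big)\Big).$$
Property 1 is clear. By (N2) and the Cauchy–Schwarz inequality, the last sum is at most $CM^{l+1}D^{d/2}D_l^d\le CM^{l+1}D^d$ in norm. This gives property 2.

Since ReLU is 1-Lipschitz, property 3 follows from three mean-square estimates.

- Replacing $z^l$ by $H^{\sigma_{l+1}}$ costs $CM^{2l+2}r^{-2}$, by (N1).
- Dropping the centered terms with $|y-x|>D$ costs $CM^{2l+2}r_{l+1}^{4d}D^{-s}=CM^{2l+2}r_{l+1}^{-2}$, by (9) and (N2).
- Replacing $\sigma_{l+1}(y)$ by $\sigma_{l+1}(x)$ in the remaining terms affects a fraction $O(D/r_{l+2})$ of the sites. It costs $CM^{2l+2}D^{2d+1-K}\le CM^{2l+2}r^{-2}$.

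Finally, apply (9) with $l=L$ and $V(y)=n^{-d}I$, and recall that $n=r_{L+1}^K$. Together with property 3, this proves the lemma with $\bar m=n^{-d}\sum_ym(y)$. ∎

For each value of $\sigma_{L+1}$, Lemma 3 provides a medium with $|h(a)-\psi(\bar m)|\le CM^{L+1}/r$. Lemma 2 and (7) now give $\operatorname{err}(h)\ge\epsilon_N-CM^{L+1}r^{-1/2}$. This completes the proof of Theorem 1. ∎

### C. Proof of Theorem 2

We first move the network to a torus with one coordinate for each length scale. For homogeneous multipliers this kind of transference is due to Bourgain [13]; see also [14]. Our symbols have no regularity, so we select frequencies by a variant of Deuber's construction of $(m,p,c)$-sets [15].

We use Gallai's theorem [15] in the following form. *Given a finite set $F\subset\mathbb Z^d$ and a number of colors, every coloring of a sufficiently large lattice cube contains a monochromatic set $k+tF$ with $t\ge1$ an integer.*

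**Lemma 4.** *Fix unit vectors $v_1,\dots,v_m$, an integer $J\geq1$ and a number of colors. There is $U$ such that every coloring of $\mathbb Z^d$ admits vectors $k_1,\dots,k_m$ of length at most $U$ with the following property. If $p\in\mathbb Z^m$ has $|p|_\infty\le J$ and first nonzero entry $p_j$, then $\sum_ip_ik_i$ is nonzero, lies within angle $1/J$ of $\pm v_j$, and has the color of $p_jk_j$.*

*Proof.* Use induction on $m$, the case $m=0$ being empty. Let $U'\ge1$ work for $v_2,\dots,v_m$, and let $F$ be the lattice ball of radius $J!\,mJU'$. Give $k$ the new color that lists the colors of $qk$ for $0<|q|\le J$. Apply Gallai's theorem in a fixed cube far out in the direction $v_1$. This gives a set $k_1+tF$ that is monochromatic in the new coloring, with $k_1$ and $t$ bounded.

Apply the induction hypothesis to the coloring that gives $k$ the color of $tJ!\,k$. Multiply the resulting vectors by $tJ!$ to get $k_2,\dots,k_m$. This settles the case $p_1=0$. If $p_1\ne0$, then $\sum_ip_ik_i\in p_1(k_1+tF)$, which settles the rest. ∎

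A *typed torus* is a product of unit circles with coordinates $\zeta_1,\dots,\zeta_m$, listed from finest to coarsest. Each coordinate has type *series*, with normal $\xi$, or *parallel*, with normal $\nu$. The *leading coordinate* of a character $\zeta^p$ is the first $j$ with $p_j\ne0$.

On a typed torus, let $P$ have symbol $vv^\top$, where $v$ is the normal of the leading coordinate, and symbol $\xi\xi^\top$ at $p=0$. For measurable $a$ with values in $[\lambda_0,\lambda_1]$, define $A_{\rm eff}(a)$ by (1) with $B=PaP$.

This conductance obeys the *series–parallel rule*: average out the coordinates from finest to coarsest, harmonically for series coordinates and arithmetically for parallel ones. To see this, apply (8) to the successive averages $A_0=a,A_1,\dots,A_m$, with $S$ the set of series coordinates. The $i$th term depends only on $\zeta_i,\dots,\zeta_m$ and has mean zero in $\zeta_i$. Hence $E_0\xi$ lies in the range of $P$, has mean $\xi$, and satisfies $B(E_0\xi)=A_m\xi$. By (1), $A_{\rm eff}=A_m$.

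A convolutional network on a typed torus is *reduced* if its symbols at $p\ne0$ depend only on the type of the leading coordinate and the sign of its exponent.

**Lemma 5.** *On every typed torus there is a reduced $L$-layer network with error at most $\liminf_n\operatorname{err}(h_n)$.*

*Proof.* We use the following limiting argument twice. Take a sequence of networks with the bounds of Theorem 2. Along a subsequence the numbers of channels are constant, the biases converge, and the readouts converge locally uniformly. Suppose that maps $\iota_J$ from their domains to a torus become uniformly distributed. Suppose also that each operator $W\in\{W_1,\dots,W_L,P\}$ has limiting symbols $\widehat W(p)$, in the sense that
$$\big\|W(v\,\zeta^p\circ\iota_J)-\widehat W(p)v\,\zeta^p\circ\iota_J\big\|_2\to0\quad\text{for all }p\text{ and all vectors }v. \tag{10}$$

Write $f_J\to f$ if for each $\delta>0$ some trigonometric polynomial $\phi$ satisfies $\|f-\phi\|_2\le\delta$ and $\limsup_J\|f_J-\phi\circ\iota_J\|_2\le\delta$. This convergence is preserved by the operators in (10), by ReLU, and by multiplication by continuous functions. It also implies convergence of means.

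For continuous $a$, the outputs and all moments at $a\circ\iota_J$ therefore converge. By (2), so do the conductances. On the torus, the output and the moments are $L^2$-continuous in the bounded field $a$, and by (2) so is the conductance. The limiting network thus inherits the error bound for all measurable $a$.

*First limit.* Keep to a subsequence of $n$ that realizes the lower limit. Color $k\in\mathbb Z^d$ by the symbols of $W_1,\dots,W_L$ at $2\pi k/n$, rounded to precision $1/J$. Apply Lemma 4 to the normals of the coordinates, and take $n=n(J)$ so large that $JU/n\to0$. Put $\iota_J(x)=(e^{2\pi ik_j\cdot x/n})_j$.

These maps become uniformly distributed, and $\bar a-aI\to0$ uniformly for pullbacks of continuous fields. Along a diagonal subsequence, (10) holds. The limit of $P$ is the one defined above. The limiting network has symbols $\widehat W_{l,j}(p_j)$ that depend only on the leading coordinate $j$ and its exponent.

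*Second limit.* We remove the dependence on $|p_j|$ with an analytic martingale [16]. For independent uniform points $u_1,u_2,\dots$ of the unit circle and $J\ge2$, let
$$Z_0=0,\qquad Z_t=Z_{t-1}+J^{-1}(1-|Z_{t-1}|)u_t.$$
Then $|Z_t|<1$, and orthogonality gives $\sum_tJ^{-2}\mathbb E(1-|Z_t|)^2\le1$. Choose $T=T(J)$ with $\mathbb E(1-|Z_T|)^2\le1/J$. The variable $Y=Z_T/|Z_T|$ is uniform, by rotation invariance.

For $p\ge1$, the increment $Z_t^p-Z_{t-1}^p$ is a term linear in $u_t$ plus higher powers of $u_t$. The higher powers have total modulus at most $2^pJ^{-2}(1-|Z_{t-1}|)^2$. These remainders are orthogonal for different $t$, so their sum has norm at most $2^p/J$. Thus $Y^p$ is within $o(1)$ of the span of the characters whose last nonzero exponent is $+1$.

For each $J$, apply the first limit to a very long alternating sequence of types. By the pigeonhole principle, there are $mT$ disjoint adjacent pairs of coordinates on which the matrices $\widehat W_{l,j}(1)$ of each type agree within $1/J$. Their values at $-1$ are the complex conjugates. From these pairs select $m$ successive blocks of $T$ coordinates, with the types prescribed by the target torus.

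Form $Y$ in each block, running from coarse to fine. This defines a measure-preserving map $\iota_J$ onto the target torus. Along a subsequence, (10) holds with reduced symbols. ∎

Call two media $a^+,a^-$ on a typed torus *$l$-hidden* if, for every reduced network with any biases, the means of $z^0,\dots,z^l$ are the same for both. Every pair is $(-1)$-hidden. By Lemma 5, it suffices to construct $L$-hidden pairs with well separated conductances.

Suppose that coarser coordinates are appended to a torus with coordinates $\zeta$. A reduced operator splits as
$$Wz=W'z+W\,\mathbb E_\zeta z, \tag{11}$$
where $W'$ acts in $\zeta$ alone, has the same symbols at $p\ne0$, and annihilates constants. With the coarse coordinates fixed, the network is therefore a reduced network in $\zeta$ with biases $b_j+W_j\mathbb E_\zeta z^{j-1}$.

To prove the first bound, let $a^\pm$ be $l$-hidden. Append a parallel coordinate $y^+$ and a series coordinate $y^-$, and consider the two media $a^{\operatorname{sgn}\operatorname{Re}y^\pm}(\zeta)$. By (11) and induction, $\mathbb E_\zeta z^j$ is the same constant for both when $j\le l$. So $z^{l+1}$ is the same function of $\zeta$ and the selected sign, and the new pair is $(l+1)$-hidden. Starting from the constants $\lambda_1,\lambda_0$, we obtain an $L$-hidden pair with conductances $A_{L+1}^\pm$. Now (7) gives the bound $\epsilon_{2^{L+1}}$.

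For the second bound, rescale so that $1/a\in[1-\beta,1+\beta]$. Call $1/A_{\rm eff}$ the resistance.

**Lemma 6.** *If an $l$-hidden pair has resistances $\bar R\pm\delta$, then there is an $(l+2)$-hidden pair with resistances $\bar R'\pm\delta'$, where $\delta'\ge\beta^2\delta^2/18432$.*

*Proof.* Let $a^\pm(\zeta)$ have resistances $\bar R\pm\delta$. Append coordinates $t,u,w,y^+,x,y^-$, in this order. The coordinates $y^\pm$ are parallel and the others are series. Put
$$\Theta=\frac{w+x/2}{1+\bar xw/2}.$$
Given $x$, the point $\Theta$ of the unit circle has the Poisson density
$$\pi_x(\Theta)=\frac{3}{4|\Theta-x/2|^2}\ge\frac13.$$

For $q\ge1$, the function $\Theta^q$ equals $(x/2)^q$ plus terms with positive powers of $w$. Since $x$ and $w$ have the same type, every reduced operator acts on each function $u^p\Theta^q$, $p,q\in\mathbb Z$, by a constant matrix. Hence reduced operators preserve the functions of $(u,\Theta)$.

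The two new media use $y=y^+$ and $y=y^-$, and are otherwise identical. Write $\tau=\operatorname{sgn}\operatorname{Re}y$. Using an arc of the $t$-circle, choose a sign $\sigma=\sigma(t,w,x,y)$ with
$$\mathbb E_t\,\sigma=\frac{\tau}{3\pi_x(\Theta)}.$$
Set $1/a=1+\beta\operatorname{Re}\Theta$ where $\operatorname{Re}u>0$, and $a=a^\sigma(\zeta)$ elsewhere.

We claim that for $j\le l+1$, the field $z^j$ is the same function of $(\zeta,u,\Theta,\sigma)$ in both media. Suppose that the biases in (11) up to layer $j$ are common functions of $(u,\Theta)$. If $j\le l$, hiddenness makes $\mathbb E_\zeta z^j$ independent of $\sigma$. It is then a function of $(u,\Theta)$, and so is the next bias. The claim follows by induction.

Write $\mathbb E_\zeta z^{l+1}=F_0(u,\Theta)+\sigma F_1(u,\Theta)$. When we average over $t,u,w$, the Poisson density cancels in the second term. The result is
$$f(x)+\frac\tau3\iint F_1(u,\Theta)\,du\,d\Theta$$
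for some function $f$, where the integral is over Haar measure. This expression contains no character involving both $x$ and $y$. Every other character of $z^{l+1}$ has its leading coordinate among $\zeta,t,u,w$.

The action of $W_{l+2}$ therefore does not depend on the order of $x$ and $y$. So $z^{l+2}$ is the same function of $(\zeta,t,u,w,x,y)$ in both media, and the pair is $(l+2)$-hidden.

It remains to compute the resistances. Averaging out $\zeta,t,u,w$ by the series–parallel rule leaves the resistance $R_x+\gamma\tau$, where
$$R_x=R_0+\frac\beta4\operatorname{Re}x,\qquad R_0=\frac{1+\bar R}2,\qquad\gamma=\frac\delta6.$$
Parallel averaging turns $R\pm\gamma$ into $R-\gamma^2/R$. The two final resistances are thus $R_0-\gamma^2\mathbb E(1/R_x)$ and $R_0-\gamma^2/R_0$. Since $0<R_x,R_0\le2$ and $\operatorname{Var}R_x=\beta^2/32$, their difference is
$$2\delta'=\gamma^2\,\mathbb E\frac{(R_x-R_0)^2}{R_0^2R_x}\ge\frac{\delta^2}{36}\cdot\frac{\beta^2}{256}.\qquad∎$$

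The simple series and parallel laminates are $0$-hidden and have resistances $1$ and $1-\beta^2$, so $\delta_0=\beta^2/2$. Apply Lemma 6 a total of $k=\lceil L/2\rceil$ times. With $c_0=1/18432$, we obtain an $L$-hidden pair with
$$c_0\beta^2\delta_k\ge(c_0\beta^4/2)^{2^k}\ge(\beta/14)^{2^{k+2}}.$$
The network returns the same value on both media, and both resistances are at most 2. Its relative error on one of them is therefore at least $\delta_k/2\ge(\beta/14)^{2^{k+2}-2}$. This proves Theorem 2. ∎
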